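# Context-Aware Probabilistic Maximum Coverage Bandits with One Coverage Bit per Target: A Random Thinning Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the context-aware probabilistic maximum coverage (C-PMC) bandit, an agent selects up to $K$ nodes per round to cover a set $\mathcal V$ of targets, and edge probabilities are linear in $d$-dimensional features. The known $\tilde O(d\sqrt{|\mathcal V|T})$ regret bound requires the outcome of every selected edge. We ask whether the agent needs to know who covered a target, or only whether it was covered. We show that the latter suffices. An optimistic algorithm that occasionally plays a random subset of its chosen nodes has regret $\tilde O(d\sqrt{|\mathcal V|T}+d^2|\mathcal V|)$, for adaptively chosen contexts and probabilities anywhere in $[0,1]$. Against the exact optimum, the leading term cannot be improved beyond logarithmic factors, even with edge-level feedback. Optimism alone fails: for every even $k$, there are instances with constant $K$ on which all policies that always play an optimal action of some candidate model have regret $\Omega_k(d^{k/2}\sqrt T)$. The optimal algorithm is not computationally efficient. We also give a polynomial-time algorithm that uses the standard offline oracle and has regret $\tilde O(d^{3/2}\sqrt{K|\mathcal V|T}+d|\mathcal V|)$.**

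## I. Introduction

Probabilistic maximum coverage (PMC) describes networks in which several unreliable providers serve a common population. Its input is a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$. An operator selects at most $K$ nodes of $\mathcal U$, each edge leaving a selected node succeeds independently, and a target in $\mathcal V$ is covered if at least one of its edges succeeds. In content delivery, the two sides are servers and users. In mobile crowdsensing, they are participants and locations.

Liu et al. [1] introduced the C-PMC bandit, where each success probability is the inner product of a time-varying feature vector with an unknown $\theta^*\in\mathbb R^d$. Their VAC²UCB algorithm observes every selected edge and has regret $\tilde O(d\sqrt{|\mathcal V|T})$, up to a lower-order term.

This bound has a suggestive form. The algorithm collects up to $K|\mathcal V|T$ edge outcomes, yet its regret is that of a linear bandit with only $|\mathcal V|T$ observations, one per target and round. *Can the same regret be achieved from one coverage bit per target?* If so, the operator would never have to attribute a success to a provider.

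The obstacle is that the coverage bit does not inherit the linear structure. Under action $S$, target $v$ is missed with probability $\prod_{u\in S}(1-\langle\theta^*,\phi(u,v)\rangle)$. This is a polynomial of degree up to $K$ in $\theta^*$, and taking logarithms does not make it linear. We will see that it can take the same value on all but one of a large family of actions.

### A. Our Contributions

**(1) Model Formulation:** We study C-PMC with *target-level feedback*. The rewards, contexts and benchmark are those of [1], and edge outcomes are hidden.

**(2) Algorithm Design:** We propose ThinUCB, which chooses a set optimistically and sometimes *thins* it by keeping each node with a randomly chosen probability. We also propose ProbeUCB, which needs only matrix computations and $2d$ calls to the standard oracle per round.

**(3) Theoretical Analysis:** ThinUCB has regret $\tilde O(d\sqrt{|\mathcal V|T}+d^2|\mathcal V|)$. The main step is to identify one quadratic form that bounds the curvature of the coverage probability from above and the information in a thinned action from below. Neither comparison loses a power of $K$. ProbeUCB pays an additional factor of $\sqrt{dK}$ in the leading term.

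**(4) Lower Bounds:** We show that always playing an optimal action of a candidate model can cost an arbitrarily large power of $d$. We also verify that $\Omega(d\sqrt{|\mathcal V|T})$ regret is unavoidable for every $K$, even with edge-level feedback.

### B. Related Works

PMC bandits were studied by Chen et al. [2], and Merlis and Mannor [3] used variance information to reduce the dependence on the action size. The closest results to ours are the contextual bounds of Liu et al. [1], [4]. Qin and Zhang [5] treat contextual semi-bandits with general function classes. All of these works observe individual arms.

In influence maximization, hiding the edges is known as node-level feedback [6]. Existing $\sqrt T$ bounds rely on a linear or generalized linear observation model. Yang and Truong [7] obtain one by assuming edge probabilities $1-e^{-\langle\theta,\phi\rangle}$. Zhang et al. [8] use a separate parameter for each edge, and Li et al. [9] study linear thresholds. These papers handle multi-step diffusion, which we do not, but they do not cover independent edges with linear probabilities. Recent submodular bandit algorithms [10], [11] achieve $\sqrt T$ approximation regret from the total reward alone, and [10] also randomizes the size of the played set. Their bounds are non-contextual and grow polynomially with $|\mathcal U|$.

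For nonlinear bandits, Liu and Wang [12] explore uniformly and then linearize, assuming growth conditions on the risk under a fixed exploration distribution. We use the same broad idea without such an assumption. Failures of optimism in other nonlinear models appear in [13], [14]. Our proofs also use likelihood confidence sets as in [15], the binning argument of Russo and Van Roy [16], the $2d$-vertex confidence region of Dani et al. [17], and regression weighted by optimistic variances [1], [18].

## II. System Model

Write $n=|\mathcal V|$, $[m]=\{1,\dots,m\}$, $\|x\|_M=\sqrt{x^\top Mx}$ and
$$L=2\ln(5nKT),\qquad b=10\sqrt{dL}.$$
The horizon $T$ is known. The notation $O(\cdot)$ hides absolute constants, $\tilde O(\cdot)$ also hides powers of $L$, and $\mathrm{clip}$ is projection onto $[0,1]$.

The actions are the subsets of $\mathcal U$ of size at most $K$. Our upper bounds hold equally for any subfamily that is closed under taking subsets and contains all singletons. The parameter $\theta^*$ lies in a known compact subset $\Theta$ of the unit ball of $\mathbb R^d$.

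In round $t$, the environment reveals features $\phi_t(u,v)$ of norm at most one, with $\phi_t(u,v)=0$ for non-edges. They may depend arbitrarily on the past. Put
$$p_{t,v}(\theta)=\big(\langle\theta,\phi_t(u,v)\rangle\big)_{u\in\mathcal U}.$$
We call $\theta$ *valid* in round $t$ if all these numbers lie in $[0,1]$, and we assume that $\theta^*$ is always valid. The agent plays $A_t$, and the edges succeed independently with probabilities $p_{t,v}(\theta^*)$. The agent observes only
$$Y_{t,v}=\mathbb I\{\text{some edge from }A_t\text{ to }v\text{ succeeds}\},\qquad v\in\mathcal V .$$

A covered target yields expected reward $w_{t,v}\in[0,1]$. As in [1], there are two cases. *Known weights* are revealed with the features and may also depend on the past. *Unknown weights* have the form $w_{t,v}=\langle\theta^*,\phi_t(v)\rangle$ for revealed features with $\|\phi_t(v)\|_2\le1$. In that case the reward is an independent Bernoulli variable $X_{t,v}$, observed only if $Y_{t,v}=1$.

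Define
$$q(S;p)=\prod_{u\in S}(1-p_u),\qquad q_{t,v}(S;\theta)=q\big(S;\mathrm{clip}\,p_{t,v}(\theta)\big),$$
$$r_t(S;\theta)=\sum_{v}w_{t,v}\big(1-q_{t,v}(S;\theta)\big).$$
For $\alpha\in(0,1]$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_S r_t(S;\theta^*)-r_t(A_t;\theta^*)\Big).$$

A *standard oracle* takes weights and edge probabilities and returns an $\alpha$-approximate maximizer. A *pair oracle*, as in [8], [9], takes weights and a set $\mathcal C$ of parameters. It returns $(S,\theta)$ with $\theta\in\mathcal C$ and $r_t(S;\theta)\ge\alpha\max_{S',\,\theta'\in\mathcal C}r_t(S';\theta')$.

## III. Algorithm Design

We describe both algorithms for known weights. Unknown weights are replaced by the upper confidence bounds of Lemma 1.

ThinUCB measures errors in edge probabilities by
$$\psi_S(\delta)=\Big(\sum_{u\in S}\delta_u\Big)^2+\sum_{u\in S}\delta_u^2 .$$
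Let $\ell_t(\theta)$ be the log-likelihood of the coverage bits observed before round $t$, given the played sets.

**Algorithm 1** ThinUCB

Set $\mathcal C_0=\Theta$, $\beta=6dL$, $\gamma=\min\{1/2,\,d/\sqrt{nT}\}$ and $J=\lceil\log_2\max\{2,K\}\rceil$. In round $t$:

1. Let $\mathcal C_t$ consist of the $\theta\in\mathcal C_{t-1}$ that are valid in round $t$ and satisfy $\ell_t(\theta)\ge\max_{\mathcal C_{t-1}}\ell_t-\beta$. If it is empty, play arbitrarily from now on.
2. Obtain $(S_t,\theta_t)$ from the pair oracle on $\mathcal C_t$.
3. Define the load $\lambda_{t,v}(\theta)=\sum_{u\in S_t}\langle\theta,\phi_t(u,v)\rangle$, and let
$$\mathcal V_t=\Big\{v:\min_{\theta\in\mathcal C_t}\lambda_{t,v}(\theta)<L\Big\},\qquad Q_t(x)=\sum_{v\in\mathcal V_t}\psi_{S_t}\big(p_{t,v}(x)\big).$$
4. If $Q_t(\theta-\theta')>1$ for some $\theta,\theta'\in\mathcal C_t$, call the round *forced* and set $\gamma_t=1$. Otherwise call it *regular* and set $\gamma_t=\gamma$.
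5. With probability $1-\gamma_t$, play $A_t=S_t$. Otherwise draw $j$ uniformly from $[J]$, and play the set $A_t$ that keeps each node of $S_t$ independently with probability $2^{-j}$.

Targets outside $\mathcal V_t$ are missed with probability at most $e^{-L}$ under every plausible parameter, so they can be ignored. For the other targets, errors on different edges may cancel when all of $S_t$ is played, and thinning breaks these cancellations. Forced rounds reduce large errors. The occasional thinning in regular rounds controls the second-order error that remains.

Steps 1–4 involve nonconvex optimization. ProbeUCB avoids this by playing singletons, whose coverage bits are edge outcomes. These probes only provide a point at which to linearize the reward. A second regression, on the rewards of the other rounds, refines the estimate.

**Algorithm 2** ProbeUCB

Set $\tau=\sqrt{dn/(KT)}$ and $\nu=1/(4nKT)$. In round $t$:

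1. From the stored triples $(\phi_i,Y_i,V_i)$, compute $H_t=I+\sum_i\phi_i\phi_i^\top/V_i$ and $\hat\theta_t=H_t^{-1}\sum_i\phi_iY_i/V_i$.
2. For every pair $(u,v)$, set
$$\hat p_{uv}=\mathrm{clip}\langle\hat\theta_t,\phi_t(u,v)\rangle,\quad \xi_{uv}=b\|\phi_t(u,v)\|_{H_t^{-1}}+\nu,\quad V_{uv}=\hat p_{uv}(1-\hat p_{uv})+\xi_{uv}.$$
3. If $\sum_v\xi_{uv}^2/V_{uv}>\tau$ for some $u$, *probe*: play $\{u\}$, store $(\phi_t(u,v),Y_{t,v},V_{uv})$ for all $v$, and end the round.
4. With $\hat p_v=(\hat p_{uv})_u$, define the following affine function of $\theta$:
$$\hat r_t(S;\theta)=\sum_vw_{t,v}\big(1-q(S;\hat p_v)-\langle\nabla q(S;\hat p_v),\,p_{t,v}(\theta)-\hat p_v\rangle\big).$$
5. Summing over earlier non-probe rounds $s$, let $G_t=KH_t+\frac1n\sum_sg_sg_s^\top$ and
$$\check\theta_t=\arg\min_{\theta\in\mathbb R^d}\ K\|\theta-\hat\theta_t\|_{H_t}^2+\frac1n\sum_s\big(\hat r_s(A_s;\theta)-R_s\big)^2 .$$
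6. Run the standard oracle on the clipped probabilities of each of the $2d$ points $\check\theta_t\pm3b\sqrt{Kd}\,G_t^{-1/2}e_i$. Among the resulting pairs, let $(A_t,\theta_t)$ maximize $r_t$.
7. Play $A_t$. Record $R_t=\sum_vw_{t,v}Y_{t,v}$ and $g_t=\nabla_\theta\hat r_t(A_t;\theta)$.

## IV. Theoretical Analysis

### A. Main Results

**Theorem 1.** *Under target-level feedback, with known or unknown weights, ThinUCB satisfies*
$$\mathrm{Reg}(T)=O\big((d\sqrt{nT}+d^2n)L^8\big).$$

**Theorem 2.** *In the same setting, ProbeUCB uses polynomially many arithmetic operations and at most $2d$ standard oracle calls per round, and satisfies*
$$\mathrm{Reg}(T)=O\big(d^{3/2}\sqrt{KnT}\,L^2+dnL\big).$$

**Theorem 3.** *Let $\alpha=1$, $d\ge2$, $K\ge1$ and $nT\ge d^2$. Every algorithm, even with edge-level feedback, has regret at least $(d-1)\sqrt{nT}/36$ on some instance with unit weights.*

Call a policy *maximizing* if in each round it plays a member of $\arg\max_Sr_t(S;\theta_t)$ for some $\theta_t\in\Theta$. The choice of $\theta_t$ may be random and history-dependent. With exact optimization, this class includes greedy play on an estimate in $\Theta$, posterior sampling, and optimism over any confidence subset of $\Theta$.

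**Theorem 4.** *Let $\alpha=1$. For every even $k\ge2$ there is $c_k>0$ with the following property. Let $m\ge2$, $d=km+1$ and $T\ge m^k$. There is an instance with fixed features, unit weights, convex $\Theta$, $K=2^{2k-1}$ and $n=O_k(\log d)$ on which every maximizing policy with target-level feedback has regret at least $c_k\sqrt{m^kT}$ for some $\theta^*\in\Theta$.*

**Discussions.** By Theorems 1 and 3, when $T\ge d^2n$ the minimax regret against the exact optimum is $\tilde\Theta(d\sqrt{nT})$ under both feedback models. The edge outcomes are therefore worth at most logarithmic factors in the worst case. The proof in [1] has an additive term $\tilde O(d^2n\sqrt{K/p_{\min}})$, where $p_{\min}$ is the smallest positive observation probability. Ours is $\tilde O(d^2n)$, although our logarithmic factors are larger and our algorithm is inefficient.

Theorem 3 adapts the usual hypercube construction [19, Ch. 24] and uses exponentially many candidates in $d$. It makes no claim about $\alpha<1$. Theorem 4 applies to ThinUCB with thinning removed, so no analysis of optimism alone can give Theorem 1. Theorems 2–4 are proved in Appendices VII-G to VII-I.

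### B. Regret Analysis

We first dispose of the weights.

**Lemma 1** (Unknown weights). *An algorithm for known weights can be run on upper confidence bounds for unknown weights, at an additional regret of $O(dL\sqrt{nT}+dLn)$.*

*Proof.* See Appendix VII-A. ∎

From now on, weights are known. Let $P_{t,\theta}(\cdot\mid A)$ be the law of $(Y_{t,v})_v$ when $A$ is played. Define
$$h_t(\theta)=1-\mathbb E_{A_t}\sum_y\sqrt{P_{t,\theta}(y\mid A_t)\,P_{t,\theta^*}(y\mid A_t)},$$
where the expectation is over step 5 of Algorithm 1 only.

**Lemma 2** (Confidence sets). *With probability at least $1-1/T$, for all $t\le T$ we have $\theta^*\in\mathcal C_t$ and $\sum_{s<t}h_s(\theta)\le\beta$ for every $\theta\in\mathcal C_t$.*

*Proof.* See Appendix VII-B. ∎

The next two lemmas explain the choice of $\psi_S$. A termwise Taylor bound would give a remainder of order $(\sum_u|\delta_u|)^2$, which can exceed $\psi_S(\delta)$ by a factor of $K$.

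**Lemma 3** (Coverage sensitivity). *Let $p,p'\in[0,1]^S$ and $\delta=p'-p$. Then*
$$\big(q(S;p')-q(S;p)\big)^2\le\psi_S(\delta),$$
$$\big|q(S;p')-q(S;p)-\langle\nabla q(S;p),\delta\rangle\big|\le\tfrac32\psi_S(\delta).$$

*Proof.* See Appendix VII-C. ∎

**Lemma 4** (Thinning detects curvature). *In the setting of Lemma 3, let $0<\pi\le1/2$ satisfy $\pi\sum_up_u\le1$. Let $A$ keep each element of $S$ independently with probability $\pi$, and put $\Delta=q(A;p')-q(A;p)$. Then*
$$\mathbb E\Delta^2\ge\tfrac1{4000}\min\{1,\pi^2\psi_S(\delta)\},\qquad(\mathbb E\Delta^4)^{1/2}\le5\min\{1,\psi_S(\delta)\}.$$

*Proof.* See Appendix VII-D. ∎

All targets share the same thinned set, so their signals are dependent. The fourth-moment bound lets us combine them anyway. Put
$$D_t(A;\theta)=\sum_{v\in\mathcal V_t}\big(q_{t,v}(A;\theta)-q_{t,v}(A;\theta^*)\big)^2 .$$

**Lemma 5** (Information in one round). *There is $\kappa=O(L^5)$ such that, whenever $\theta^*\in\mathcal C_t$, some positive semidefinite (PSD) quadratic form $\tilde Q_t\le Q_t$ has the following properties.*

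*(i) $h_t(\theta)\ge\gamma_t\min\{1,\tilde Q_t(\theta-\theta^*)\}/\kappa$ for all $\theta\in\mathcal C_t$.*

*(ii) If $t$ is forced, then $\tilde Q_t(\theta-\theta^*)\ge1/4$ for some $\theta\in\mathcal C_t$.*

*(iii) If $t$ is regular, then $\tilde Q_t=Q_t$, and $h_t(\theta)\ge D_t(S_t;\theta)/6$ for all $\theta\in\mathcal C_t$.*

*Proof.* See Appendix VII-E. ∎

Finally, we bound how often a parameter can fit the past and still be wrong in the present.

**Lemma 6** (Counting). *Let $M_1,\dots,M_m$, with $m\le T$, be PSD quadratic forms on $\mathbb R^d$ of trace at most $R$. Suppose that $\|x_i\|_2\le2$, $M_i(x_i)\ge1$ and $\sum_{j<i}\min\{1,M_j(x_i)\}\le B$ for all $i$. Then $m\le(2B+1)\,d\log_2(1+8TR)$.*

*Proof.* See Appendix VII-F. ∎

*Proof of Theorem 1.* The failure event of Lemma 2 costs at most $n$ in expectation. Thinning in regular rounds costs at most $\gamma nT\le d\sqrt{nT}$ in expectation. It remains to bound, on the event of Lemma 2, the cost of forced rounds and the regret of the sets $S_t$ in regular rounds. Note that $Q_t$ has trace at most $2nK^2$.

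*Forced rounds.* For each forced $t$, take $x_t=\theta-\theta^*$ from Lemma 5(ii). The confidence sets are nested, so Lemmas 2 and 5(i) give
$$\sum_{s<t,\ s\text{ forced}}\min\{1,4\tilde Q_s(x_t)\}\le4\kappa\beta .$$
Lemma 6 with $M_t=4\tilde Q_t$ shows that there are $O(\kappa\beta dL)=O(d^2L^7)$ forced rounds. Each costs at most $n$.

*Regular rounds.* In the rest of the proof, $s$ and $t$ range over regular rounds. Put $x_t=\theta_t-\theta^*$ and
$$e_s(\theta)=\sum_{v\in\mathcal V_s}w_{s,v}\big(q_{s,v}(S_s;\theta^*)-q_{s,v}(S_s;\theta)\big).$$
For $v\notin\mathcal V_t$ we have $q_{t,v}(S_t;\theta^*)\le e^{-L}\le1/(nT)$. By the oracle guarantee, the regret of $S_t$ is therefore at most $e_t(\theta_t)+1/T$.

Lemma 3 provides vectors $g_s$ with $\|g_s\|_2\le nK$ such that
$$|e_s(\theta_t)-\langle g_s,x_t\rangle|\le\tfrac32Q_s(x_t)\qquad(s\le t).\tag{1}$$
Since $\theta_t,\theta^*\in\mathcal C_s$ and $s$ is regular, $Q_s(x_t)\le1$. Also $e_s(\theta)^2\le nD_s(S_s;\theta)$ by Cauchy–Schwarz. Lemmas 2 and 5 now give
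$$\sum_{s<t}e_s(\theta_t)^2\le6n\beta,\qquad\sum_{s<t}Q_s(x_t)\le\kappa\beta/\gamma .\tag{2}$$

Fix $\varepsilon\ge\varepsilon_0:=d\sqrt{n/T}$ and define
$$M_s(x)=4\langle g_s,x\rangle^2/\varepsilon^2+3Q_s(x)/\varepsilon .$$
These forms have trace $e^{O(L)}$. If $e_t(\theta_t)>\varepsilon$, then $M_t(x_t)\ge1$ by (1).

For real $y,z$, comparing $|y|$ with $|z|$ shows that $\min\{1,4(y+z)^2\}\le16y^2+4|z|$. Together with (1), this gives
$$\min\{1,M_s(x_t)\}\le16\,e_s(\theta_t)^2/\varepsilon^2+9\,Q_s(x_t)/\varepsilon .$$
By (2) and Lemma 6, the number of regular rounds with $e_t(\theta_t)>\varepsilon$ is
$$N(\varepsilon)=O\Big(dL\Big(\frac{n\beta}{\varepsilon^2}+\frac{\kappa\beta}{\gamma\varepsilon}+1\Big)\Big).$$
Since $e_t(\theta_t)\le n$, we obtain
$$\sum_te_t(\theta_t)\le T\varepsilon_0+\int_{\varepsilon_0}^{\max\{n,\varepsilon_0\}}N(\varepsilon)\,d\varepsilon=O\Big(dL^2\sqrt{nT}+\frac{d^2L^8}{\gamma}+dLn\Big).$$
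Finally, $d^2/\gamma\le d\sqrt{nT}+2d^2$. Adding the contributions and applying Lemma 1 completes the proof. ∎

## V. Applications

We state what the theorems imply for the two applications of [1]. We report no experiments.

### A. Mobile Crowdsensing without Attribution

Here the importance of each location is known. Suppose that uploads are merged before validation, so the organizer learns only whether each location received a valid reading. Theorem 1 shows that the organizer can still select participants with regret $\tilde O(d\sqrt{nT}+d^2n)$. By its proof, the expected number of thinned rounds is $\tilde O(d\sqrt{T/n}+d^2)$. The leading term decreases with the number of locations, because one thinned round informs the organizer about all of them.

### B. Content Delivery from User Reports

Here the consumption probabilities are unknown. Each user reports whether the content arrived and, if it did, whether it was consumed. Theorems 1 and 2 apply without per-server delivery logs and without any lower bound on the probability of reaching a user.

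The case $n=1$ also describes a recommendation list for which the agent sees whether a click occurred, but not its position. Theorem 1 gives $\tilde O(d\sqrt T+d^2)$ regret, matching the leading rate obtained in [4] with observed click positions.

## VI. Conclusion

One coverage bit per target supports the same minimax leading regret in C-PMC as the outcomes of all selected edges. Reaching this rate requires occasional departures from maximizing play, and random thinning suffices. We have not determined whether the factor $\sqrt{dK}$ in Theorem 2 can be removed in polynomial time, or whether the additive term $d^2n$ in Theorem 1 is necessary.

## VII. Appendix

We use two standard facts.

**(F1)** [20, Theorem 1]. Let $x_i$ be predictable, let $\eta_i$ be conditionally centered and $\frac12$-sub-Gaussian, and let $W_j=I+\sum_{i\le j}x_ix_i^\top$. With probability at least $1-1/T$, for all $j$,
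$$\Big\|\sum_{i\le j}\eta_ix_i\Big\|_{W_j^{-1}}^2\le\tfrac12\ln\big(T\sqrt{\det W_j}\big).$$

**(F2)** If the matrices $M_t$ are PSD, $W_t=I+\sum_{s<t}M_s$ and $W_{T+1}\preceq e^LI$, then $\sum_t\min\{1,\mathrm{tr}(W_t^{-1}M_t)\}\le2dL$. This follows from $\det W_{t+1}\ge(1+\mathrm{tr}(W_t^{-1}M_t))\det W_t$ and $\min\{1,z\}\le2\ln(1+z)$.

### A. Proof of Lemma 1

We use the triggering argument of [4]. Let $W_t=I+\sum_{s<t}\sum_vY_{s,v}\phi_s(v)\phi_s(v)^\top$, and let $\theta_t^w$ be the ridge estimate from the observed $X_{s,v}$. These outcomes are independent of the edges. By (F1), with probability at least $1-1/T$ we have $\|\theta_t^w-\theta^*\|_{W_t}\le b$ for all $t$. On this event,
$$\bar w_{t,v}=\mathrm{clip}\big(\langle\theta^w_t,\phi_t(v)\rangle+b\|\phi_t(v)\|_{W_t^{-1}}\big)$$
satisfies $0\le\bar w_{t,v}-w_{t,v}\le2b\|\phi_t(v)\|_{W_t^{-1}}$.

Run the algorithm with weights $\bar w$. Larger weights only increase the benchmark. Hence the true regret exceeds the regret for $\bar w$ by at most
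$$\mathbb E\sum_{t,v}Y_{t,v}(\bar w_{t,v}-w_{t,v})+O(n).$$
By (F2), at most $2dL$ rounds have $\sum_vY_{t,v}\|\phi_t(v)\|^2_{W_t^{-1}}>1$, and each contributes at most $n$. On the confidence event, Cauchy–Schwarz and (F2) bound the other rounds by $2b\sqrt{2dLnT}$. The failure event contributes $O(n)$. ∎

### B. Proof of Lemma 2

Let $\epsilon=1/(4nKT^2)$. Cover $\Theta$ by at most $(1+4/\epsilon)^d\le e^{dL}$ compact cells of diameter at most $\epsilon$. Fix a cell. Let $\bar P_s(y\mid A)$ and $\bar h_s$ be the suprema of $P_{s,\theta}(y\mid A)$ and $h_s(\theta)$ over its parameters that are valid in round $s$. Set both to zero if there are none.

Two such parameters give coverage probabilities that differ by at most $K\epsilon$. Thus
$$\sum_y\bar P_s(y\mid A)\le(1+2K\epsilon)^n\le1+T^{-2}.$$
For each valid $\theta$ in the cell, $\sqrt{\bar P_s}\le\sqrt{P_{s,\theta}}+\sqrt{\bar P_s-P_{s,\theta}}$. Condition on everything before step 5 of round $s$. Cauchy–Schwarz gives
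$$\mathbb E\sqrt{\frac{\bar P_s(Y_s\mid A_s)}{P_{s,\theta^*}(Y_s\mid A_s)}}\le1-\bar h_s+\frac1T\le e^{-\bar h_s+1/T}.$$
The product over rounds of these square roots, each multiplied by $e^{\bar h_s-1/T}$, is therefore a nonnegative supermartingale.

Apply Ville's inequality and a union bound over cells. With probability at least $1-1/T$, every $t$ and every $\theta\in\Theta$ valid in all rounds before $t$ satisfy
$$0\le\sum_{s<t}h_s(\theta)\le\tfrac12\big(\ell_t(\theta^*)-\ell_t(\theta)\big)+\beta/2,$$
where we used $1+dL+\ln T\le\beta/2$. In particular $\ell_t(\theta^*)\ge\ell_t(\theta)-\beta$, so $\theta^*\in\mathcal C_t$ by induction. For $\theta\in\mathcal C_t$ we then have $\ell_t(\theta^*)-\ell_t(\theta)\le\beta$, which proves the second claim. ∎

### C. Proof of Lemma 3

Put $s=\sum_u\delta_u$. At any point of the segment from $p$ to $p'$, let $W\subseteq S$ be the random set of successful edges. The first and second derivatives of $q$ in direction $\delta$ at that point are
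$$-\mathbb E\sum_u\delta_u\mathbb I\{W\subseteq\{u\}\}\qquad\text{and}\qquad\mathbb E\sum_{u\ne u'}\delta_u\delta_{u'}\mathbb I\{W\subseteq\{u,u'\}\}.$$

The first sum equals $s$ if $W=\emptyset$, equals $\delta_u$ if $W=\{u\}$, and vanishes otherwise. Its absolute value is at most $\sqrt{\psi_S(\delta)}$.

The second sum equals $s^2-\|\delta\|_2^2$ if $W=\emptyset$. It equals $2\delta_u(s-\delta_u)$ if $W=\{u\}$, equals $2\delta_u\delta_{u'}$ if $W=\{u,u'\}$, and vanishes otherwise. Its absolute value is at most $3\psi_S(\delta)$. Taylor's theorem gives both claims. ∎

### D. Proof of Lemma 4

Put $s=\sum_u\delta_u$ and $\sigma^2=\mathbb E\Delta^2$. Define
$$f=\mathbb E\,q(A;p)=\prod_u(1-\pi p_u),\qquad z_u=\frac{p_u}{1-\pi p_u},$$
and define $f',z'$ likewise from $p'$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, we have $f\ge1/4$.

The first claim is immediate if $\sigma\ge1/8$, so suppose $\sigma<1/8$. Then $|f'-f|\le\sigma$ gives $f'\ge1/8$. Since $f'\le\exp(-\pi\sum_up_u')$, it follows that $\pi\sum_up'_u\le3$.

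The variables $\chi_u=(\mathbb I\{u\in A\}-\pi)/\sqrt{\pi(1-\pi)}$ are orthonormal, and
$$\mathbb E[q(A;p)\chi_u]=-\sqrt{\pi(1-\pi)}\,fz_u .$$
Bessel's inequality gives $\|f'z'-fz\|_2\le\sigma\sqrt{2/\pi}$. Also $z_u\le2p_u$, so $\|z\|_2\le2/\sqrt\pi$. Using $|z_u'-z_u|\ge|\delta_u|$, we obtain
$$\|\delta\|_2\le\frac{\|f'z'-fz\|_2+|f'-f|\,\|z\|_2}{f'}\le\frac{28\sigma}{\sqrt\pi}.$$

By the mean value theorem, there is a point $\tilde p$ on the segment, with associated vector $\tilde z$, such that
$$\ln f-\ln f'=\sum_u\frac{\pi\delta_u}{1-\pi\tilde p_u}=\pi s+\pi^2\langle\delta,\tilde z\rangle .$$
Here $\|\tilde z\|_2\le2\sqrt{3/\pi}$ and $|\ln f-\ln f'|\le8\sigma$. Hence $\pi|s|\le8\sigma+97\pi\sigma\le57\sigma$. Together with $\pi\|\delta\|_2\le20\sigma$, this gives $\pi^2\psi_S(\delta)\le4000\sigma^2$.

For the second claim, let $Z=\sum_u(\mathbb I\{u\in A\}-\pi)\delta_u$. Its summands are independent, centered and bounded by $|\delta_u|$, so $\mathbb EZ^4\le3\|\delta\|_2^4$. Lemma 3 applied to $A$ gives $\Delta^2\le2\pi^2s^2+2Z^2+\|\delta\|_2^2$. Minkowski's inequality yields $(\mathbb E\Delta^4)^{1/2}\le5\psi_S(\delta)$, and $|\Delta|\le1$ completes the proof. ∎

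### E. Proof of Lemma 5

For $a,a'\in[0,1]$, Le Cam's inequality gives $\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le\sqrt{1-(a-a')^2}$. The coverage bits are independent given the played set, so
$$h_t(\theta)\ge\mathbb E_{A_t}\big[1-e^{-D_t(A_t;\theta)/2}\big]\ge\tfrac13\,\mathbb E_{A_t}\min\{1,D_t(A_t;\theta)\}.\tag{3}$$

Let $\Lambda$ be the maximum of $2$ and the loads $\lambda_{t,v}(\theta^*)$ for $v\in\mathcal V_t$. Put $\pi=2^{-\lceil\log_2\Lambda\rceil}$, so that $1/(2\Lambda)<\pi\le1/\Lambda$. The algorithm thins at rate $\pi$ with probability $\gamma_t/J$, and $J=O(L)$. Lemma 4 applies at this rate to every $v\in\mathcal V_t$, with $p=p_{t,v}(\theta^*)$ and $p'=p_{t,v}(\theta)$. Below, $A$ is thinned at rate $\pi$, $D=D_t(A;\theta)$ and $x=\theta-\theta^*$.

*Case 1: $\Lambda>2L$.* Choose $v\in\mathcal V_t$ with $\lambda_{t,v}(\theta^*)=\Lambda$, and set $\tilde Q_t(x)=\psi_{S_t}(p_{t,v}(x))/\Lambda^2$. Keeping only target $v$, Lemma 4 gives
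$$\mathbb E\min\{1,D\}\ge\min\{1,\tilde Q_t(x)\}/16000 .$$
With (3), this proves (i). Since $v\in\mathcal V_t$, some $\theta\in\mathcal C_t$ has $\lambda_{t,v}(\theta)<L<\Lambda/2$. For this $\theta$ we have $\tilde Q_t(x)\ge1/4$, which proves (ii). We also have $Q_t(x)\ge\Lambda^2/4>1$, so the round is forced and (iii) is vacuous.

*Case 2: $\Lambda\le2L$.* Set $\tilde Q_t=Q_t$ and $\rho=\sum_{v\in\mathcal V_t}\min\{1,\psi_{S_t}(p_{t,v}(x))\}$. Then $\min\{1,\rho\}=\min\{1,Q_t(x)\}$, and for (i) we may assume $\rho>0$. Lemma 4 and Minkowski's inequality give $\mathbb ED\ge c\rho/L^2$ and $(\mathbb ED^2)^{1/2}\le5\rho$, for an absolute constant $c>0$. By Cauchy–Schwarz,
$$\mathbb E\min\{1,D\}\ge\mathbb E\frac D{1+D}\ge\frac{(\mathbb ED)^2}{\mathbb ED+\mathbb ED^2}\ge\frac{c^2}{30L^4}\min\{1,\rho\}.$$
With (3), this proves (i). Property (ii) is the triangle inequality for the seminorm $\sqrt{Q_t}$. In a regular round, $S_t$ is played with probability at least $1/2$, and $D_t(S_t;\theta)\le Q_t(x)\le1$ by Lemma 3. Thus (3) gives (iii). ∎

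### F. Proof of Lemma 6

Process the indices in order, using $\lfloor2B\rfloor+1$ initially empty bins. When $i$ arrives, some bin satisfies $\sum_{j\in\text{bin}}\min\{1,M_j(x_i)\}<1/2$. No term of this sum is truncated.

Identify forms with matrices and let $G=I/8+\sum_{j\in\text{bin}}M_j$. Then $x_i^\top Gx_i\le1\le M_i(x_i)$, so $G^{-1/2}M_iG^{-1/2}$ has an eigenvalue of at least one. Placing $i$ in this bin therefore at least doubles $\det G$. Each determinant starts at $8^{-d}$ and never exceeds $(1/8+TR)^d$. Hence each bin receives at most $d\log_2(1+8TR)$ indices. ∎

### G. Proof of Theorem 2

**Lemma 7.** *With probability at least $1-1/T$, $\|\hat\theta_t-\theta^*\|_{H_t}\le b$ for all $t$.*

*Proof.* Let $\eta_i=Y_i-\langle\theta^*,\phi_i\rangle$ and $\zeta_t=\sum_i\eta_i\phi_i/V_i$, summing over samples stored before round $t$. Then $\hat\theta_t-\theta^*=H_t^{-1}(\zeta_t-\theta^*)$. Since $V_i\ge\nu$, we have $I\preceq H_t\preceq e^LI$. Take a Euclidean net $\mathcal N$ of the ball of radius $b/4$, with mesh $be^{-L/2}/20$ and size at most $e^{2dL}$.

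Fix $x\in\mathcal N$. For a sample $i$ from round $s$, let $Z_i=\eta_i\langle x,\phi_i\rangle/V_i$ if both $\|x\|_{H_s}\le b$ and $\|\hat\theta_s-\theta^*\|_{H_s}\le b$. Otherwise let $Z_i=0$. In the first case, $V_i$ dominates both $|\langle x,\phi_i\rangle|$ and the variance of $Y_i$. Thus $|Z_i|\le1$, and its conditional variance is at most $\langle x,\phi_i\rangle^2/V_i$.

Apply $e^z\le1+z+z^2$ for $|z|\le1$, Ville's inequality and a union bound. With probability at least $1-1/T$, for all $t$ and $x\in\mathcal N$,
$$\sum_{i\text{ before }t}Z_i\le\|x\|_{H_t}^2+3dL .$$

On this event, suppose that the claim holds before round $t$. It holds at $t$ if $\zeta_t=0$. Otherwise choose $x\in\mathcal N$ within $H_t$-distance $b/20$ of $\frac b4H_t^{-1}\zeta_t/\|\zeta_t\|_{H_t^{-1}}$. Then $\|x\|_{H_s}\le0.3b$ for all $s\le t$, so
$$0.2b\,\|\zeta_t\|_{H_t^{-1}}\le\langle x,\zeta_t\rangle=\sum_iZ_i\le0.09b^2+0.03b^2 .$$
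Hence $\|\hat\theta_t-\theta^*\|_{H_t}\le0.6b+1\le b$. ∎

**Lemma 8.** *Let $\hat p\in[0,1]^S$, $\xi_u>0$ and $V_u=\hat p_u(1-\hat p_u)+\xi_u$. Let $k\ge1$, and let $\tilde p\in\mathbb R^S$ satisfy $|\tilde p_u-\hat p_u|\le k\xi_u$. Then*
$$\big|q(S;\mathrm{clip}\,\tilde p)-q(S;\hat p)-\langle\nabla q(S;\hat p),\tilde p-\hat p\rangle\big|\le6k^2\sum_u\xi_u^2/V_u .$$

*Proof.* Put $a_u=k\xi_u/\sqrt{V_u}$. If $\tilde p_u\notin[0,1]$, then $V_u\le2k\xi_u$, and clipping moves $\tilde p_u$ by at most $k\xi_u\le2a_u^2$. The partial derivatives of $q$ are bounded by one on $[0,1]^S$. So, at a cost of $2\|a\|_2^2$, we may assume $\tilde p\in[0,1]^S$.

Every $p$ on the segment from $\hat p$ to $\tilde p$ satisfies $V_u\le p_u+2a_u\sqrt{V_u}$, and hence $V_u\le2p_u+4a_u^2$. Write $q_{-u}$ and $q_{-uu'}$ for the product $q(S;p)$ with the indicated factors removed. The probabilities of exactly one and of exactly two successes are at most one, so
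$$\sum_uV_uq_{-u}\le2+4\|a\|_2^2,\qquad\sum_{u\ne u'}V_uV_{u'}q_{-uu'}\le8+16\|a\|_2^2+16\|a\|_2^4 .$$

Now use $|\tilde p_u-\hat p_u|\le a_u\sqrt{V_u}$ and Cauchy–Schwarz. If $\|a\|_2\le1$, the second derivative along the segment is at most $\sqrt{40}\|a\|_2^2$ in absolute value. If $\|a\|_2>1$, the linear term is at most $\sqrt6\|a\|_2^2$ in absolute value, and $q$ changes by at most one. In both cases the remainder is at most $4\|a\|_2^2$. ∎

*Proof of Theorem 2.* The computational claim is immediate from Algorithm 2.

*Probes.* We have $\xi_{uv}^2/V_{uv}\le2b^2\|\phi_t(u,v)\|^2_{H_t^{-1}}/V_{uv}+2\nu$ and $2n\nu\le\tau/2$. Each probe therefore satisfies $\mathrm{tr}(H_t^{-1}(H_{t+1}-H_t))\ge\tau/(4b^2)$. By (F2), there are at most $2dL(1+4b^2/\tau)$ probes. They cost $O(dnL+d^{3/2}\sqrt{KnT}L^2)$ in total.

*Estimation.* Work on the event of Lemma 7, and let $s,t$ range over non-probe rounds. The true edge probabilities are within $\xi_{uv}$ of $\hat p_{uv}$. Lemma 8 with $k=1$ gives $|r_s(S;\theta^*)-\hat r_s(S;\theta^*)|\le6K\tau$ for every action $S$. Thus
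$$R_s=\hat r_s(A_s;\theta^*)+\eta_s+\epsilon_s,$$
where $|\epsilon_s|\le6K\tau$ and $\eta_s=R_s-r_s(A_s;\theta^*)$. The variable $\eta_s/\sqrt n$ is conditionally $\frac12$-sub-Gaussian. The normal equations give
$$G_t(\check\theta_t-\theta^*)=KH_t(\hat\theta_t-\theta^*)+\frac1n\sum_{s<t}g_s\eta_s+\frac1n\sum_{s<t}g_s\epsilon_s .$$

Let $W_t=I+\frac1n\sum_{s<t}g_sg_s^\top$. Then $W_t\preceq G_t$, and $W_t\preceq e^LI$ because $\|g_s\|_2\le nK$. In the $G_t^{-1}$-norm, the first term on the right is at most $b\sqrt K$. The second is at most $b$ for all $t$, with probability at least $1-1/T$, by (F1). The third is at most $(\sum_s\epsilon_s^2/n)^{1/2}\le6\sqrt{Kd}$. Hence
$$\|\check\theta_t-\theta^*\|_{G_t}\le3b\sqrt K .$$

*Optimism.* It follows that $\theta^*$ lies in the convex hull of the $2d$ points in step 6. Each such point $\theta$ satisfies $\|\theta-\theta^*\|_{G_t}\le6b\sqrt{Kd}$, and so $\|\theta-\theta^*\|_{H_t}\le6b\sqrt d$. Lemma 8 with $k=7\sqrt d$ shows that $|r_t-\hat r_t|\le\epsilon':=294dK\tau$ for every action, at each of these points and at $\theta^*$.

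Let $S^*$ be optimal in round $t$. Since $\hat r_t(S^*;\cdot)$ is affine, one of the $2d$ points has $r_t(S^*;\theta)\ge r_t(S^*;\theta^*)-2\epsilon'$. By the oracle guarantee,
$$\alpha r_t(S^*;\theta^*)\le r_t(A_t;\theta_t)+2\epsilon'\le r_t(A_t;\theta^*)+6b\sqrt{Kd}\,\|g_t\|_{W_t^{-1}}+4\epsilon' .$$

By (F2), at most $2dL$ rounds have $\|g_t\|^2_{W_t^{-1}}>n$, and each costs at most $n$. Over the other rounds, $\sum_t\|g_t\|_{W_t^{-1}}\le\sqrt{2dLnT}$. Also $\epsilon'T=O(d^{3/2}\sqrt{KnT})$. Adding $O(n)$ for the failure events and applying Lemma 1 gives the bound. ∎

### H. Proof of Theorem 3

Let $m=d-1$, $\epsilon=1/(3\sqrt{nT})$ and $\mathcal U=\{\pm1\}^m\times[K]$. For every target $v$ and every $\sigma\in\{\pm1\}^m$, put
$$\phi((x,j),v)=\frac{(1,x/\sqrt m)}{2K},\qquad\theta^\sigma=\frac{(1,\epsilon\sqrt m\,\sigma)}2 .$$
Since $\epsilon m\le1/3$, both norms are at most one. The edge probabilities $(1+\epsilon\langle\sigma,x\rangle)/(4K)$ lie in $[\frac1{6K},\frac1{3K}]$. With edge-level feedback, adding nodes loses neither reward nor information, so we may assume that exactly $K$ nodes are played.

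The $K$ copies of $\sigma$ are optimal. In this range, the derivative of a coverage probability in each selected edge is at least $2/3$. Let $F_i$ be the fraction of all $KT$ selections with $x_i\ne\sigma_i$. The regret is then at least $\frac{n\epsilon T}3\sum_i\mathbb E_\sigma F_i$.

Flipping $\sigma_i$ changes each edge probability by $\epsilon/(2K)$. Using $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$, the divergence between the two laws of the history is at most $KnT\cdot9\epsilon^2/(4K)=1/4$. By Pinsker's inequality their total variation distance is less than $1/2$. Thus $\mathbb E_\sigma F_i$ is at least $1/4$ on average over $\sigma$, and the average regret is at least $n\epsilon Tm/12=m\sqrt{nT}/36$. ∎

### I. Proof of Theorem 4

*Parameters and candidates.* For $y\in[m]^k$, define $\theta^y$ by $\theta^y_0=1/2$ and $\theta^y_{i,j}=\mathbb I\{y_i=j\}/(2\sqrt k)$, for $i\in[k]$ and $j\in[m]$. Let $\Theta$ be the convex hull of these vectors.

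A *slot* is a pair $(I,\sigma)$ with $I\subseteq[k]$, $\sigma\in\{\pm1\}^k$ and $\prod_i\sigma_i=1$. There are $K=2^{2k-1}$ slots. There is one candidate for each $x\in[m]^k$ and each slot. The $K$ candidates with a given $x$ form *group $x$*.

*One informative target.* For a candidate $(x,I,\sigma)$, let $s_i=4\sqrt k\,\theta_{i,x_i}-2\theta_0$. Under $\theta^y$, this equals $1$ if $x_i=y_i$ and $-1$ otherwise. Let $s_i^I=s_i$ for $i\in I$, and $s_i^I=2\theta_0=1$ for $i\notin I$. For a number $\eta\in(0,1]$ fixed below, join the candidate to a target $v_0$ with probability
$$\frac1{16K}\Big(2\theta_0-\frac\eta k\sum_i\sigma_is_i^I\Big).$$
This is linear in $\theta$, has a feature of norm at most one, and lies in $[0,1/(8K)]$ on $\Theta$.

Put $a=1-1/(16K)$, $c=\eta/(16Kk)$ and
$$P_\pm=\prod_{\sigma:\ \prod_i\sigma_i=\pm1}\Big(a+c\sum_i\sigma_i\Big).$$
Because $k$ is even,
$$\ln P_+-\ln P_-=-\int_{[-c,c]^k}\frac{(k-1)!}{(a+\sum_iz_i)^k}\,dz<0 .$$

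Play group $x$ under $\theta^y$. For a fixed $I$, the failure probabilities multiply to $P_+$ if $\prod_{i\in I}s_i=1$, and to $P_-$ otherwise. If $x\ne y$, each sign occurs for exactly half of the sets $I$. Therefore $v_0$ is missed with probability
$$q_0=(P_+P_-)^{2^{k-1}}\ \text{ if }x\ne y,\qquad q_1=P_+^{2^k}<q_0\ \text{ if }x=y .$$
The gap $\Delta(\eta)=q_0-q_1$ depends only on $k$ and $\eta$, is continuous, and tends to zero with $\eta$. The probabilities of the edges from a group to $v_0$ sum to $1/16$. Hence $q_0,q_1\in[15/16,e^{-1/16}]$ and $\mathrm{kl}(q_0,q_1)\le20\Delta(\eta)^2$.

*Targets that make groups optimal.* Number the slots $1,\dots,K$, and give the groups distinct binary codes of length $\lceil k\log_2m\rceil$. Add the following targets, all of whose edges have probability $\theta_0=1/2$.

- For each slot, add a target adjacent to every candidate in that slot.
- For each pair of slots $j<j'$, code position $l$ and bit $z$, add one target. It is adjacent to the candidates in slot $j$ whose $l$th bit is $z$, and to those in slot $j'$ whose $l$th bit is not $z$.

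Thus $n=O_k(\log d)$. Every candidate has the same number of these neighbors, and two distinct candidates share none of them exactly when they belong to the same group.

A target with $i\ge2$ selected neighbors yields $1-2^{-i}\le i/2-1/4$. So on the added targets, a full group earns at least $1/4$ more than any action that is not a full group. Target $v_0$ contributes at most $1/8$. Consequently, a maximizing policy plays only full groups. The feedback from the added targets does not depend on $y$.

*Regret.* The policy now faces $N=m^k\ge4$ Bernoulli arms, one of which is better by $\Delta$. Let $c'_k=\min\{\Delta(1),1/20\}$, and choose $\eta$ so that $\Delta=c_k'\sqrt{N/T}$. Let $T_y$ count the plays of group $y$, and let $\mathbb E_0$ refer to the law in which every group misses $v_0$ with probability $q_0$. The chain rule and Pinsker's inequality give
$$\mathbb E_yT_y\le\mathbb E_0T_y+T\sqrt{10\Delta^2\,\mathbb E_0T_y}.$$
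Since $\sum_y\mathbb E_0T_y=T$, the average of the right side over $y$ is at most $T/N+T\sqrt{10}\,c_k'\le T/2$. For some $y$, the regret is therefore at least $\Delta T/2=(c'_k/2)\sqrt{m^kT}$. ∎
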